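# How Fast Can Sparse Differential Coding Mix? A Long-Step Damping Approach with Matching Lower Bounds on Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning methods often save bandwidth by broadcasting randomly sparsified state differentials. The SDM-DSGD method of Zhang, Fang, Liu and Zhu tolerates a small transmit probability $p$ by damping each update with a constant $\theta=O(p)$. Its gossip step then takes $O(\chi/p)$ iterations to halve the mean-square disagreement, where $\chi$ is the inverse spectral gap. We ask how far this can be improved by a predetermined sequence of damping values, with no other change to the update. For lazy random-walk weights, we prove that:

i) On every connected regular graph, an explicit schedule needs only $O(\sqrt\chi/p^2)$ iterations. It uses no momentum and no extra memory.

ii) On the torus of side $\ell$ and fixed dimension $D$, the optimum over all real schedules is $\Theta(\min\{\ell^2/p,\ \ell\,p^{-1-1/D}\})$, with no logarithmic gap.

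iii) On these tori, damping values in $[0,1]$ cannot improve on the order $\chi/p$.

The results concern the gossip step. We do not claim a new rate for non-convex training.

**Keywords:** decentralized learning, differential coding, sparsification, step-size schedules, lower bounds.

## 1 Introduction

Devices that train a model over a wireless network must keep their local copies close while sending few numbers. In differential coding, each node broadcasts only a sparsified increment of its state. The DC-DSGD method [2] follows this design, but its guarantee requires a large transmit probability. Zhang et al. [1] relaxed that requirement in SDM-DSGD by multiplying the increment by a damping parameter $\theta$.

Damping has a price. The convergence proof in [1] takes $\theta=O(p)$ and controls disagreement through the time scale $\chi/\theta$. Mixing therefore takes $O(\chi/p)$ iterations. Without sparsification, a varying $\theta$ reduces $\chi$ to $\sqrt\chi$, by Young's Chebyshev schedule [7].

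Two obstacles stand between that schedule and sparsified updates: i) Chebyshev steps can be as large as $\chi$, and the sparsifier's variance grows with the square of the step; ii) the noise from one step enlarges later differentials, which creates more noise. The second effect is a feedback loop, so stability against additive errors is not enough.

We show that the geometry of the network decides the outcome. Sparsification noise is uncorrelated across nodes, and on a regular graph only a small part of such noise lies in the slowly decaying modes. Our results are as follows.

- **An accelerated schedule.** Suppose each node has spectral mass at most $A\lambda^s$ on the nonzero Laplacian eigenvalues up to $\lambda$. Then $O_{A,s}(\sqrt\chi\,p^{-1-1/(2s)})$ iterations suffice. Every connected regular graph with lazy random-walk weights qualifies with $s=1/2$. For fixed $p$, this improves the dependence on $\chi$ quadratically.

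- **A matching lower bound.** On rings and tori of fixed dimension, no predetermined schedule does better than ours by more than a constant factor. This includes schedules with negative or arbitrarily large values. On the ring with $n$ nodes, the optimum is $\Theta(\min\{n^2/p,\ n/p^2\})$.

- **The value of tuning.** On a $D$-dimensional torus with $n$ nodes, the best schedule beats the best constant by a factor $\Theta_D(\max\{1,(np)^{1/D}\})$. Obtaining more than a constant factor requires values of $\theta$ outside $[0,1]$.

Section 2 discusses earlier work, and Section 3 gives background. Section 4 presents the schedule and the theorems, and Section 5 concludes. The proofs are in the appendix. We report no experiments.

## 2 Related Work

Other compressed gossip methods keep more state than [1, 2]. Choco-Gossip [3] stores a private vector beside the public copy. It preserves the average exactly, which the update studied here does not, and its bound scales as $\chi^2/p$. Toghani and Uribe [4] add momentum to difference compression. A second state vector also accelerates randomized gossip [5]. With such a vector, coordinate descent with independent sampling attains $O(\sqrt\chi/p)$ on quadratics of condition number $\chi$ [6]. Our schedule has the same dependence on $\chi$ without that vector, and a worse dependence on $p$.

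Acceleration by step sizes alone begins with Young [7]. Lebedev and Finogenov [8] found stable orderings of Chebyshev steps, and Agarwal, Goel and Zhang [9] analyzed them under additive perturbations. Pronzato and Zhigljavsky [10] generated such steps from low-discrepancy sequences. Our ordering borrows from these works. For general smooth convex functions, the silver schedule [11] gives a partial acceleration that is now known to be sharp [12]. Recent papers study long steps with stochastic gradients [13, 14] and the sensitivity of Chebyshev methods to perturbations [15]. We know of no earlier result that obtains the Chebyshev rate from step sizes alone under Bernoulli sparsification with arbitrary fixed $p$, or that determines the optimal dependence on $p$.

Berthier, Bach and Gaillard [16] used the spectral dimension of a network to design uncompressed gossip. We use a spectral estimate of Lyons and Oveis Gharan [17]. Our proofs also adapt Koksma's inequality [18] and the interpolation certificates used for approximate degree [19].

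## 3 Sparsification and Local Spectra: A Primer

**1) Sparsification.** Fix $p\in(0,1]$ and put $q=1/p-1$. The sparsifier $S$ treats the entries of a vector independently. It multiplies an entry by $1/p$ with probability $p$, and otherwise replaces it by zero. Independence gives the following identity.

**Lemma 1.** For every vector $y$ and real matrix $B$, we have $\mathbb E S(y)=y$ and
$$\mathbb E\|B(S(y)-y)\|^2=q\sum_i (B^\top B)_{ii}\,y_i^2 .$$

**2) Local spectra.** Let $W$ be a symmetric, doubly stochastic, positive semidefinite consensus matrix of a connected network with $n$ nodes. Put $H=I-W$, so that $0\preceq H\preceq I$. Let $1/\chi$ be the smallest nonzero eigenvalue of $H$. Let $\mu_i(\lambda)$ be the $i$-th diagonal entry of the projector onto the eigenvalues of $H$ in $(0,\lambda]$.

On a regular graph, the *lazy random-walk weights* put $1/2$ on the diagonal and divide the rest equally among the neighbors. For these weights, every connected, unweighted, regular graph satisfies $\mu_i(\lambda)<14\sqrt\lambda$ at every node [17, Theorem 1.3].

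For the torus $\mathbb Z_\ell^D$ with $\ell\ge3$ and the same weights, the Fourier modes have eigenvalues
$$\lambda_k=\frac1D\sum_{a=1}^D\sin^2\frac{\pi k_a}{\ell},\qquad -\ell/2<k_a\le \ell/2 .$$
Hence $\chi=\Theta_D(\ell^2)$. The projector onto any set of modes has constant diagonal, equal to the fraction of modes in the set. Since $0<\lambda_k\le\lambda$ forces $1\le\max_a|k_a|\le\ell\sqrt{D\lambda}/2$, we have $\mu_i(\lambda)\le(9D\lambda/4)^{D/2}$.

## 4 A Long-Step Damping Approach

### 4.1 Problem Formulation of Sparsified Mixing

One iteration of SDM-DSGD subtracts $\theta S(Hx+\gamma\tilde g)$ from the state $x$, where $\tilde g$ collects the Gaussian-masked local gradients. We isolate its gossip step by setting $\gamma=0$, and we let the damping vary:
$$x_t=x_{t-1}-\theta_t\,S_t(Hx_{t-1}),\qquad t=1,\dots,T. \tag{1}$$
The sparsifiers $S_t$ are independent. Model coordinates evolve separately, so we take $x_t\in\mathbb R^n$. Write $J=\mathbf 1\mathbf 1^\top/n$ and $\Pi=I-J$.

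**Definition 1.** A *schedule* is a deterministic sequence of real numbers $\theta_1,\dots,\theta_T$. It *mixes* if $\mathbb E\|\Pi x_T\|^2\le1/2$ whenever $\|\Pi x_0\|=1$. The least length of a mixing schedule is denoted $T_{\rm mix}(W,p)$.

Repeating a mixing schedule reduces the mean-square disagreement geometrically. Only the product $\theta_tH$ enters (1), so rescaling the Laplacian does not change $T_{\rm mix}$.

### 4.2 The Long-Step Schedule

For $j=\sum_i b_i2^i$ in binary, let $\omega_j=\sum_i b_i2^{-i-1}$. This is the van der Corput sequence. Define
$$\nu(r)=\tfrac12 r^{1/2}+2\int_{1/2}^{3/4}r^a\,da,\qquad r\ge0 .$$
The function $\nu$ is increasing, and $\nu(1)=1$. On $(0,1]$ it satisfies
$$\tfrac12\sqrt r\le\nu(r)\le\sqrt r,\qquad \nu'(r)\le r^{-1/2}. \tag{2}$$

---

**Algorithm 1: The Long-Step Damping Schedule.**

**Initialization:**

1. Given $\chi$, $p$, an exponent $s>0$ and a constant $R\ge1$, set $\tau=Rp^{-1/s}$. If $\chi<\tau$, take $\lceil4\chi/p\rceil$ steps with $\theta=p/4$ and stop.
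2. Let $M$ be the least power of two with $M\ge10^6\sqrt{\chi/\tau}$. A *run* consists of $\lceil24R\tau/p\rceil$ equal *short steps* whose sizes add up to $24\tau$.

**Main Loop:**

3. For $j=1,\dots,M-1$:

   a) perform a run;

   b) take one *long step* with $\theta=\tau/r_j$, where $\nu(r_j)=\omega_j+1/M$.

4. Perform a final run.

---

**Remark 1.** Here is the intuition. A step of size $\tau$ can create noise with $1/p$ times the energy of the signal. If a fraction $\tau^{-s}$ of the spectrum lies below $1/\tau$, about that fraction of the noise survives the next run. Long steps thus become affordable at $\tau\approx p^{-1/s}$. The first term of $\nu$ is the Chebyshev distribution of roots near zero. The second term adds enough damping to close the feedback loop, at the cost of only a constant factor.

### 4.3 Main Theoretical Results

**Assumption 1.** There are $A\ge1$ and $s>0$ such that $\mu_i(\lambda)\le A\lambda^s$ for all nodes $i$ and all $\lambda>0$.

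Taking a trace at $\lambda=1/\chi$ shows that the assumption implies
$$1/n\le A\chi^{-s}. \tag{3}$$

**1) Upper Bound.**

**Theorem 1 (Accelerated mixing).** Under Assumption 1 there are constants $R$ and $C_0$, depending only on $(A,s)$, with the following property. For every $p\in(0,1]$, Algorithm 1 has length
$$T\le C_0\min\{\chi/p,\ \sqrt\chi\,p^{-1-1/(2s)}\},$$
and for every $x_0$,
$$\mathbb E\|x_T-Jx_0\|^2\le\tfrac12\|\Pi x_0\|^2 .$$

**Remark 2.** The error in Theorem 1 includes the random drift of the network average. The guarantee holds at the end of the schedule, and intermediate iterates can be large. The constants are not optimized. The schedule reads no data, so it has no privacy cost.

**Remark 3.** The proof also applies, with $J=0$, to any positive definite $H\preceq I$ that satisfies Assumption 1. For example, take losses $\frac12(x-b_i)^2$ with exact unmasked gradients and $\gamma\in[1/\chi,1]$. By (3), the matrix $(H+\gamma I)/2$ satisfies the assumption with constant $2^{s+1}A$. The mean-square distance to the fixed point of SDM-DSGD can then be halved in $O_{A,s}(\gamma^{-1/2}p^{-1-1/(2s)})$ iterations.

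**2) Lower Bound.**

**Theorem 2 (Limit of every schedule).** For each $D\ge1$ there is $c_D>0$ with the following property. Let $\ell\ge3$ and $p\in(0,1]$. On $\mathbb Z_\ell^D$ with lazy random-walk weights, every mixing schedule has length
$$T\ge c_D\min\{\ell^2/p,\ \ell\,p^{-1-1/D}\}.$$
If the schedule is constant, or if all $|\theta_t|\le3$, then $T\ge c_D\,\ell^2/p$.

**Remark 4.** The bounds persist for zero losses with Gaussian masks switched on. Given the sparsification patterns, the masks add a mean-zero term to $x_T$. This can only increase its mean-square disagreement.

Combining the theorems with Section 3 gives our main conclusion.

**Corollary 3.** With lazy random-walk weights, every connected regular graph has $T_{\rm mix}=O(\min\{\chi/p,\ \sqrt\chi/p^2\})$, and rings attain this order. On $\mathbb Z_\ell^D$,
$$T_{\rm mix}=\Theta_D\big(\min\{\ell^2/p,\ \ell\,p^{-1-1/D}\}\big).$$

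**3) Consequences for Design.** A node sends $pT$ numbers per model coordinate in expectation. On a torus, the best constant damping gives $pT=\Theta_D(\ell^2)$ for every $p$, so sparsification appears neutral. The best schedule gives
$$pT=\Theta_D\big(\ell\min\{\ell,p^{-1/D}\}\big).$$
Under optimal tuning, sparsification therefore increases the communication needed for mixing, and the penalty is largest on the ring.

The penalty comes from choosing coordinates independently. If all nodes sent the same block of coordinates in round-robin order, Young's schedule would give $pT=O(\ell)$.

## 5 Conclusion

We determined, up to constants, how much a damping schedule can speed up the gossip step of SDM-DSGD on tori of fixed dimension. The same schedule achieves a $\sqrt\chi$ dependence on all regular networks, for every fixed transmit probability. Our results are for mean-square error and predetermined schedules shared by all nodes. We have not treated state-dependent damping, or long steps combined with non-convex stochastic gradients.

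## A Proof of Main Results

### A.1 Proof of Theorem 1

The length bound is immediate: Algorithm 1 takes $O(\chi/p)$ steps if $\chi<\tau$, and $O(R\sqrt{\chi\tau}/p)$ steps otherwise. In the rest of this proof, $C$ denotes constants that depend only on $(A,s)$ and **not on $R$**.

Normalize $\|\Pi x_0\|=1$. For $0\le u<t\le T+1$, put
$$P_{u,t}(\lambda)=\prod_{u<i<t}(1-\theta_i\lambda).$$
Also put $m_t=\mathbb E\|Hx_{t-1}\|^2$, $w_t=\theta_t^2/p$ and $\langle B\rangle=\max_iB_{ii}$.

The errors $x_t-(I-\theta_tH)x_{t-1}$ are martingale differences. Unrolling (1) and applying Lemma 1 gives
$$m_t\le\|HP_{0,t}(H)x_0\|^2+\sum_{0<u<t}w_um_u\langle H^2P_{u,t}(H)^2\rangle, \tag{4}$$
$$\mathbb E\|x_T-Jx_0\|^2\le\|P_{0,T+1}(H)\Pi x_0\|^2+\sum_{u=1}^Tw_um_u\langle P_{u,T+1}(H)^2\rangle. \tag{5}$$
We bound each of the two terms in (5) by $1/4$.

Suppose first that $\chi<\tau$, so $\theta=p/4$. The first term is at most $e^{-2}$. Lemma 1 and $H\preceq I$ give
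$$\mathbb E\,x_t^\top Hx_t\le\mathbb E\,x_{t-1}^\top Hx_{t-1}-(2\theta-\theta^2/p)m_t .$$
Hence $\theta\sum_tm_t\le1$, and the second term is at most $\theta/p=1/4$.

Assume from now on that $\chi\ge\tau$. We write $z=\tau\lambda$, so long step $j$ contributes the factor $1-z/r_j$.

**Step 1: Products of long steps.** Let $\eta(z)=(4+\max\{0,\ln(1/z)\})^{-2}$.

**Lemma 2.** Let $z>0$, $0<\varepsilon\le1/2$ and $f(r)=\ln\max\{|1-z/r|,\varepsilon\}$. Then
$$\int_0^1f\,d\nu\le6z-\eta(z)\sqrt z+10\varepsilon\sqrt z .$$

*Proof.* The truncation matters only for $r\in(2z/3,2z)$. Substitute $y=1-z/r$ and use (2). The truncation then adds at most
$$4\sqrt{3z/2}\int_{-\varepsilon}^{\varepsilon}\ln(\varepsilon/|y|)\,dy\le10\varepsilon\sqrt z .$$
It remains to bound the untruncated integral by $6z-\eta(z)\sqrt z$.

If $z\ge1/2$, then (2) bounds it by $\int_0^\infty\ln(1+z/u^2)\,du=\pi\sqrt z$, which suffices.

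If $z<1/2$, we use the classical Mellin integral
$$\int_0^\infty\ln|1-z/r|\,d(r^a)=\pi\cot(\pi a)\,z^a,\qquad 0<a<1 .$$
It gives
$$\int_0^\infty\ln|1-z/r|\,d\nu=-2\pi\sqrt z\int_0^{1/4}\tan(\pi a)\,z^a\,da\le-\eta(z)\sqrt z .$$
For the inequality, restrict to $a\le\sqrt{\eta(z)}$, where $z^a\ge1/e$, and use $\tan\pi a\ge\pi a$. Removing the range $r>1$ adds at most $2z\int_1^\infty d\nu(r)/r\le6z$. ∎

**Lemma 3.** Take any $N\ge1$ consecutive long steps, and let $j^*$ index the largest of them. For $z>0$ and $X=N\sqrt z$,
$$\sum_{j\ne j^*}\ln|1-z/r_j|\le6Nz-\eta(z)X+C\ln^2(2+X).$$

*Proof.* Put $\Delta(r)=\#\{j\ne j^*:r_j\le r\}-N\nu(r)$, where $j$ ranges over the given steps. We first show
$$|\Delta(r)|\le C\ln(1+N\sqrt r),\qquad 0<r\le1 . \tag{6}$$

A dyadic interval of length $2^{-h}$ contains $\omega_j$ exactly when $j$ lies in one residue class modulo $2^h$. Its count among $N$ consecutive indices is therefore within $1$ of $N2^{-h}$.

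Let $h_0=\lceil\log_2N\rceil$. The interval $[0,a)$ splits into $O(\ln(2+Na))$ dyadic intervals of length at least $2^{-h_0}$, and part of one interval of length $2^{-h_0}$. Its count is thus $Na+O(\ln(2+Na))$. Including the endpoint, shifting by $1/M$ and deleting $j^*$ change the error by $O(1)$. Hence $|\Delta(r)|\le C\ln(2+N\nu(r))$.

Moreover, only $j^*$ can have $\omega_j<2^{-h_0}$. So $\Delta(r)=-N\nu(r)$ when $\nu(r)<1/(2N)$. Together with (2), this proves (6).

Take $f$ from Lemma 2 with $\varepsilon=1/(2+X)$. Since $\Delta(1)=-1$, integration by parts gives
$$\sum_{j\ne j^*}f(r_j)=N\int_0^1f\,d\nu-f(1)-\int_0^1f'(r)\Delta(r)\,dr .$$
We have $-f(1)\le\ln(2+X)$. We bound the last integral using (6) on three ranges.

- For $r\le z/2$, we have $|f'|\le2/r$. This contributes at most $C\int_0^X y^{-1}\ln(1+y)\,dy\le C\ln^2(2+X)$.
- On $[z/2,2z]$, the variation of $f$ is at most $2\ln(2+X)$. This contributes at most $C\ln^2(2+X)$.
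- For $r\ge2z$, we have $|f'|\le2z/r^2$. This contributes at most $C\ln(2+X)$.

Lemma 2 completes the proof. ∎

**Step 2: The mean contracts.** Let $\lambda\ge1/\chi$ and $X=M\sqrt z$, so that $X\ge10^6$. Take $f$ with $\varepsilon=1/(2+X)$, and set $F=f\circ\nu^{-1}$. The values $\nu(r_j)$ are exactly $2/M,3/M,\dots,1$.

The function $F$ first decreases and then increases, and its total increase is at most $\ln(2+X)$. Therefore
$$\sum_{i=2}^MF(i/M)\le M\int_0^1F-M\int_0^{1/M}F+\ln(2+X).$$
The first term is at most $6Mz+10$ by Lemma 2. For $u\le1/M$, (2) gives $\nu^{-1}(u)\le4/M^2$, and so $F(u)\ge\ln(X^2/8)$. The short steps contribute a factor of at most $e^{-24Mz}$. Thus
$$|P_{0,T+1}(\lambda)|\le8e^{10}(2+X)/X^2\le1/2,$$
and the first term of (5) is at most $1/4$.

**Step 3: Propagation between two steps.** For $u<t$, let $y$ be the total size of the short steps strictly between $u$ and $t$. Let $N$ be the number of long steps strictly between them, and let $\theta^*$ be the largest such long step, or zero if there is none. Put $\alpha=\min\{s,1\}/4$ and
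$$g=1+y+y^2/\tau,\qquad G=p^{1/s}g .$$
We claim that, for $0\le\lambda\le1$,
$$|P_{u,t}(\lambda)|\le C(1+\theta^*\lambda)(1+G)^{\alpha/2}(1+g\lambda)^{-s-3}. \tag{7}$$

If $N\le1$, then $g\le1+49y$ and $|P_{u,t}(\lambda)|\le(1+\theta^*\lambda)e^{-y\lambda}$, which implies (7).

If $N\ge2$, then $12N\tau\le y\le36N\tau$. With $X=N\sqrt z$, this gives $g\lambda\le CX^2$ and $N^2\le G$. By Lemma 3,
$$\ln\frac{|P_{u,t}(\lambda)|(1+g\lambda)^{s+3}}{1+\theta^*\lambda}\le-\eta(z)X+C\ln^2(2+X).$$
The right side is bounded for $X\le1$. For $X>1$ we have $\eta(z)\ge L^{-2}$, where $L=4+2\ln N$. The right side is then negative once $X\ge CL^4$, and it is at most $C\ln^2L\le C+\alpha\ln N$ otherwise. This proves (7).

Define
$$\rho=(1+G)^\alpha g^{-s},\qquad \psi=p(G^{-s}+G^{-\alpha}),\qquad k(u,t)=\psi/g^2 .$$
Both $\psi$ and $k$ decrease with $g$, and $\psi\le2$. Using $g^{-s}=pG^{-s}$ and treating $G\le1$ and $G\ge1$ separately, we get
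$$\rho\le C\psi(1+G)^{-2\alpha},\qquad \rho\le C\psi^2/p . \tag{8}$$

Assumption 1 and a dyadic decomposition give, for $\kappa\in\{0,2,4\}$,
$$\int_{(0,1]}\lambda^\kappa(1+g\lambda)^{-2s-6}\,d\mu_i(\lambda)\le Cg^{-\kappa-s}. \tag{9}$$
Thus (7) yields $\langle H^2P_{u,t}(H)^2\rangle\le C\rho\,(g^{-2}+\theta^{*2}g^{-4})$. By (8), this is at most $C\big(k(u,t)+(\theta^{*2}/p)\,k(u,t)^2\big)$. Since $k$ is larger on subintervals,
$$\langle H^2P_{u,t}(H)^2\rangle\le C_1\Big(k(u,t)+\sum_{u<v<t}w_v\,k(u,v)k(v,t)\Big), \tag{10}$$
where $C_1\ge1$ depends only on $(A,s)$.

We next bound the two ends. Give long step $j$ the *rank* $h$ if $2^h$ is the largest power of two dividing $j$. Then $\omega_j\ge2^{-h-1}$, so its size is at most $4^{h+1}\tau$ by (2). The first $N$ and the last $N$ long steps have rank at most $\log_2N$. Hence $\theta^*\le4N^2\tau\le g$ whenever $u=0$ or $t=T+1$.

Let bars denote values for the pair $(0,T+1)$. Then $\bar G\ge R$ and $\bar g\le C\chi$. From (7), for the pair $(0,t)$,
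$$\|HP_{0,t}(H)x_0\|^2\le C(1+G)^\alpha g^{-2}\le C\,\bar G^\alpha\,\bar\psi^{-1}\,k(0,t). \tag{11}$$
For the pair $(u,T+1)$, the zero eigenvalue contributes $1/n$. By (3), this is at most $C\bar g^{-s}\le C\rho$. The function $g^2(1+G)^{-2\alpha}$ increases with $g$, so (7)–(9) give
$$\langle P_{u,T+1}(H)^2\rangle\le C\rho\le C\,\bar g^2\,\bar G^{-2\alpha}\,k(u,T+1). \tag{12}$$

**Step 4: Summing the feedback.** A *path* is an increasing sequence of indices. Its weight is the product of $C_2k(u,t)$ over its edges and of $w_v$ over its interior vertices, where $C_2=2C_1$. Let $Z$ be the total weight of all paths from $0$ to $T+1$.

Substitute (4) repeatedly into (5), and apply (10)–(12). Each interior vertex of a resulting path comes either from (4)–(5) or from the sum in (10). The factor $2$ in $C_2$ covers this choice. Hence the second term of (5) is at most
$$C\,\bar G^{-\alpha}\,Z/k(0,T+1). \tag{13}$$

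Give short steps rank $-1$, and give the endpoints $0$ and $T+1$ rank $\infty$. Extend $k$ symmetrically. We claim that, for every $u$,
$$\sum_{v\ne u,\ \operatorname{rank}v\le\operatorname{rank}u}w_v\,k(u,v)\le CR^{-\alpha}, \tag{14}$$
where $v$ ranges over $1,\dots,T$.

Short steps have a common size $\theta_0\le p/R$. They contribute at most
$$\frac{2\theta_0^2}{p}\sum_{i\ge0}\frac{2}{(1+i\theta_0)^2}\le\frac8R .$$
Now let $0\le h\le\operatorname{rank}u$. The $i$-th step $v$ of rank $h$ on either side of $u$ is at least $i2^h$ runs away. So $g\ge i^24^h\tau$ and $G\ge R4^h$, which gives
$$w_vk(u,v)\le32\,i^{-4}(R4^h)^{-\alpha}.$$
Summing over $i$ and $h$ proves (14).

For $u<v<t$, one of the two subintervals has a value of $g$ at least one eighth of that of $(u,t)$. Consequently,
$$k(u,v)k(v,t)\le8^{2+s}\,k(u,t)\big(k(u,v)+k(v,t)\big). \tag{15}$$

Let $Z(u,t)$ be the total weight of the paths from $u$ to $t$ whose interior ranks are at most both endpoint ranks. We show by induction on $t-u$ that $Z(u,t)\le2C_2k(u,t)$ when $R$ is large enough.

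Split a path at its first interior vertex $v$ of maximal rank. Both pieces are again paths of the stated kind. Summing over $v\in(u,t)$ with rank at most both endpoint ranks, and using the induction hypothesis, (15) and (14), we get
$$Z(u,t)\le C_2k(u,t)+\sum_vw_vZ(u,v)Z(v,t)\le(C_2+CR^{-\alpha})\,k(u,t).$$
This closes the induction for $R$ sufficiently large in terms of $(A,s)$.

Finally, $Z=Z(0,T+1)$ and $\bar G\ge R$. So (13) is at most $CR^{-\alpha}$, which is at most $1/4$ for large $R$. ∎

### A.2 Proof of Theorem 2

In this proof, constants depend only on $D$. Fix a mixing schedule, and define
$$\Sigma(a)=\sum_{t=1}^T\min\{|\theta_t|,a\},\qquad P(\lambda)=\prod_{t=1}^T(1-\theta_t\lambda),\qquad \tau=p^{-2/D}.$$
Since $\mathbb Ex_T=P(H)x_0$, Jensen's inequality gives $|P(\lambda)|\le2^{-1/2}$ at every nonzero eigenvalue. We will bound $\Sigma(\tau)$ from above using the noise, and from below using $P$.

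**Step 1: Each frequency band constrains the schedule.** For $1/\ell\le r\le1/2$, consider the modes with $r\ell/2<|k_a|\le r\ell$ for all $a$. Their eigenvalues lie in $[r^2,10r^2]$, and they form a fraction of at least $(r/4)^D$ of all modes. The projector $\Pi_r$ onto them is real.

Put $e_t=\mathbb E\|\Pi_rx_t\|^2$. By Lemma 1 and $\|Hx\|^2\ge r^4\|\Pi_rx\|^2$,
$$e_t\ge(1-z_t+Qz_t^2)\,e_{t-1},\qquad z_t=20r^2|\theta_t|,\qquad Q=\frac{q(r/4)^D}{400}.$$
For $Q\ge4$ and $z\ge0$, we have
$$\ln(1-z+Qz^2)\ge\tfrac13\min\{1,Qz^2\}-6\min\{z,1/Q\}.$$
Indeed, if $z\ge2/Q$, the left side is at least $\ln(1+Qz^2/2)$. Otherwise it is at least $-2z$, while $Qz^2\le2z$ and $z\le2\min\{z,1/Q\}$.

Start from a unit vector in the band, so that $e_0=1$ and $e_T\le1/2$. With $b=1/(20r^2\sqrt Q)$, we obtain, whenever $Q\ge4$,
$$\ln2+\frac13\sum_t\min\{1,\theta_t^2/b^2\}\le120r^2\,\Sigma(b/\sqrt Q). \tag{16}$$

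**Step 2: Combining the bands.** We prove that
$$T\ge c\,\ell^2/p\qquad\text{or}\qquad\Sigma(\tau)\le CpT. \tag{17}$$

Let $Q_j$ and $b_j$ be the values for $r=2^{-j}$. Then $Q_{j}=2^{-D}Q_{j-1}$ and $b_j=\Lambda b_{j-1}$, where $\Lambda=2^{2+D/2}$. Set $Q_*=(144\Lambda)^2$.

If $Q_1<Q_*$, then $p$ is bounded below, and $\Sigma(\tau)\le\tau T\le CpT$. Otherwise $q\ge1$, so $q=\Theta(1/p)$. Let $j_*$ be the largest $j\ge1$ with $2^j\le\ell$ and $Q_j\ge Q_*$.

For $j=1$, (16) gives $\sum_t\min\{1,\theta_t^2/b_1^2\}\le18T/Q_1$. By Cauchy–Schwarz,
$$\Sigma(b_1)\le b_1T\sqrt{18/Q_1}\le T/Q_1\le CpT .$$

For $2\le j\le j_*$, each step satisfies
$$\min\{|\theta|,b_j\}-\min\{|\theta|,b_{j-1}\}\le\Lambda b_j\min\{1,\theta^2/b_j^2\}.$$
Together with (16), this gives
$$\Sigma(b_j)-\Sigma(b_{j-1})\le18\Lambda Q_j^{-1/2}\,\Sigma(b_{j_*}).$$
Since $\sum_{j\le j_*}Q_j^{-1/2}\le4Q_*^{-1/2}$, summation yields
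$$\Sigma(b_{j_*})\le2\Sigma(b_1)\le CpT .$$

The maximality of $j_*$ leaves two cases.

- If $2^{j_*}>\ell/2$, then (16) gives $\ln2\le480\,\ell^{-2}\Sigma(b_{j_*})$. Hence $T\ge c\,\ell^2/p$.
- If $Q_{j_*}<2^DQ_*$, then $2^{-j_*}=\Theta(p^{1/D})$ and $b_{j_*}=\Theta(\tau)$. Since $\Sigma(Ka)\le K\Sigma(a)$ for $K\ge1$, we get $\Sigma(\tau)\le CpT$.

This proves (17).

**Step 3: The mean must travel across the torus.** We prove that
$$\Sigma(\tau)\ge\min\{\ell^2,\ \ell\sqrt\tau\}/256 . \tag{18}$$
Write $a_k=\sin(\pi k/\ell)$. We use only the eigenvalues $\lambda_k=a_k^2/D$ of the modes $(k,0,\dots,0)$.

Suppose $\ell<8\sqrt\tau$ and $\Sigma(\tau)<\ell^2/64$. Then every $|\theta_t|<\tau$. So $P(\lambda_1)\ge1-\lambda_1\Sigma(\tau)\ge1-\pi^2/64>2^{-1/2}$, a contradiction.

Now suppose $\ell\ge8\sqrt\tau$, and let $M=\lfloor\ell/(8\sqrt\tau)\rfloor$. It suffices to rule out $\Sigma(\tau)\le M\tau/16$, so assume that this inequality holds.

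Let $P_{\rm long}$ collect the factors of $P$ with $|\theta_t|\ge\tau$. Its degree is at most $M/16$. For $1\le k\le M$, we have $\lambda_k\le k^2/(6M^2\tau)$. The product of the other factors at $\lambda_k$ is therefore at least $e^{-2\lambda_k\Sigma(\tau)}\ge e^{-k^2/(48M)}$. Hence
$$|P_{\rm long}(\lambda_k)|^8\le\tfrac1{16}\,e^{k^2/(6M)}. \tag{19}$$

Let $m=\lceil M/2\rceil$, and define $\Phi$ by
$$\Phi(\lambda_M\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2 .$$
This is a polynomial of degree $m-1<M/2$, with $\Phi(0)=1$. By concavity of the sine, $a_M/a_k\le M/k$, and so
$$|\Phi(\lambda_k)|\le\frac{\lambda_M}{m^2\lambda_k}\le\frac4{k^2},\qquad 1\le k\le M. \tag{20}$$

The polynomial $F=\Phi P_{\rm long}^8$ has degree less than $M$, and $F(0)=1$. Lagrange interpolation gives
$$1=\sum_{k=1}^Mc_kF(\lambda_k),\qquad c_k=\prod_{1\le j\le M,\ j\ne k}\frac{\lambda_j}{\lambda_j-\lambda_k}.$$
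Using $a_j^2-a_k^2=a_{j-k}a_{j+k}$, we find
$$|c_k|=\frac{a_{2k}}{a_k}\prod_{i=1}^k\frac{a_{M+1-i}}{a_{M+i}} .$$
All angles here are at most $2\pi M/\ell\le\pi/4$, and $y\cot y\ge3/4$ on $(0,\pi/4]$. Integrating $(\ln\sin y)'=\cot y$ shows that the $i$-th ratio is at most $e^{-3(2i-1)/(8M)}$. Therefore
$$|c_k|\le2e^{-3k^2/(8M)} .$$
Combining this with (19) and (20) gives
$$1\le\sum_{k\ge1}\frac1{2k^2}=\frac{\pi^2}{12}<1,$$
a contradiction. This proves (18).

**Step 4: Conclusion.** Since $\sqrt\tau=p^{-1/D}$, (17) and (18) give the first bound of the theorem.

Suppose next that all $|\theta_t|\le3$. The inequality $|P(\lambda_1)|\le2^{-1/2}$ forces $\lambda_1\sum_t|\theta_t|\ge1-2^{-1/2}$. Since $\tau\ge1$, we have $\sum_t|\theta_t|\le3\Sigma(\tau)$, and so $\Sigma(\tau)\ge c\,\ell^2$. Either alternative in (17) now gives $T\ge c\,\ell^2/p$.

Finally, $H$ has an eigenvalue of at least $3/4$. A constant mixing schedule must have $|1-\theta\lambda|<1$ at that eigenvalue, so $0<\theta<8/3$. It is therefore covered by the previous case. ∎
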